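\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dt}{\Delta t}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\newcommand{\na}{\|a\|_{\infty}}

\begin{document}
\title[A short proof of fully discrete $\phi$-null controllability]{A short proof of $\phi$-null controllability for fully discrete parabolic equations on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

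\begin{abstract}
We consider the finite-difference, implicit Euler approximation of a parabolic Dirichlet problem on a box of any dimension, with a uniform mesh, a time-independent diagonal Lipschitz diffusion matrix, and a bounded potential $a(x,t)$. We give a short, self-contained proof of the $\phi$-null controllability theorem of A.~A.~P\'erez for this scheme. The exponent of our Carleman weight is a function of space plus a function of time. The time and space parts of the conjugated operator therefore commute, and the Carleman estimate reduces to one four-term identity in space and one identity for a weighted shift. The argument also improves the theorem. As soon as $\Delta t\|a\|_\infty\le 1/2$, controls bounded uniformly in $h$ and $\Delta t$ reach a target of size $\exp(-c\min\{1/h,T/\Delta t\})$, with no relation required between $h$ and $\Delta t$.
\end{abstract}
\maketitle

\section{Introduction}

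Fix a box $\Omega=\prod_{i=1}^d(0,L_i)$, a nonempty open set $\omega\subset\Omega$ and a time $T>0$. The control system behind this paper is
\begin{equation}\label{eq:continuous}
\begin{cases}
\partial_t y-\sum_{i=1}^d\partial_i(\gamma_i\partial_i y)+ay=\mathbf 1_\omega v&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Null controllability of such equations goes back to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. It can be lost after discretization. On a square, the five-point Laplacian has an eigenfunction supported on the diagonal, and a control acting away from the diagonal has no effect on this mode (an example of Kavian, see \cite{Z}). One therefore asks for \emph{$\phi$-null controllability}: the controls must stay bounded as the mesh is refined, and the final state must be of size $\sqrt\phi$, with $\phi$ exponentially small.

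For space semi-discrete equations in any dimension, this property was obtained by Boyer, Hubert and Le Rousseau \cite{BHLR10} and, with time-dependent potentials, by Boyer and Le Rousseau \cite{BLR}. Autonomous fully discrete problems were treated by a spectral method in \cite{BHLR11}. For time-dependent potentials, Carleman estimates were developed in \cite{BHS} for time-discrete equations and in \cite{GH,LMPZ} for fully discrete equations in dimension one. The fully discrete theorem in any dimension is due to P\'erez \cite[Theorem 1.1]{P}, whose proof is the only one we know. That proof expands iterated differences and averages of a weight $\ee^{\tau\theta(t)\varphi(x)}$ and then estimates nine cross-products on primal and dual meshes, together with their boundary terms.

More recently, L\"u and Wang \cite{LW} deduced fully discrete Carleman estimates from the continuous one by means of weighted error estimates. Their method also covers finite elements. For the heat equation with a bounded potential it gives a target of size $\exp(-c\min\{h^{-4/5},\dt^{-2/5}\})$, so it does not reach the size $\ee^{-c/h}$ included in \cite{P}.

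Our purpose is to prove the theorem of \cite{P}, in a stronger form, by a short direct argument. No Carleman estimate or other result from the literature is used as an input.

\subsection{Discrete setting and main result}

Let $L_i=(M_i+1)h$ and $\dt=T/N$, where $M_i$ and $N$ are positive integers, and let $\cM:=\Omega\cap h\mathbb Z^d$. All functions are real-valued. For a set $\mathcal X$ we write $\|u\|^2_{\mathcal X}:=h^d\sum|u(x)|^2$, the sum being over the mesh points in $\mathcal X$. We put $E:=\{\pm e_1,\dots,\pm e_d\}$, and sums over $e$ or $e'$ always run over $E$. For $e=\pm e_i$, set
\[
\tau_eu(x):=u(x+he),\qquad \nabla_eu:=\frac{\tau_eu-u}{h},\qquad \gamma_e(x):=\gamma_i\big(x+\tfrac h2e\big).
\]
With $u$ extended by zero to $\partial\Omega$, the usual $(2d+1)$-point operator is
\begin{equation}\label{eq:L}
\cL u:=-\frac1h\sum_e\gamma_e\nabla_eu .
\end{equation}
It is symmetric and nonnegative, and is written $-\sum_iD_i(\gamma_iD_iu)$ in \cite{P}. The scheme for \eqref{eq:continuous} is
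\begin{equation}\label{eq:scheme}
\frac{y_n-y_{n-1}}{\dt}+\cL y_n+a_ny_n=\mathbf 1_\omega v_n\quad\text{in }\cM,\qquad 1\le n\le N.
\end{equation}
We write $\na:=\max_{n,x}|a_n(x)|$. The coefficients $\gamma_i\in W^{1,\infty}(\Omega)$ are positive and satisfy\footnote{In \cite{P} the essential supremum is indexed by $x\in\cM$. We read it over $\Omega$, as one must, since the scheme samples $\gamma_i$ outside $\cM$.}
\begin{equation}\label{eq:reg}
\operatorname{reg}(\gamma):=\max_i\operatorname*{ess\,sup}_{\Omega}\Big(\gamma_i+\frac1{\gamma_i}+\sum_{j=1}^d|\partial_j\gamma_i|^2\Big)<c_0 .
\end{equation}
We call a constant \emph{structural} if it depends only on $d,\Omega,\omega$ and $c_0$.

\begin{theorem}\label{thm:main}
There are structural constants $C,C_1>0$ with the following property. Let $T>0$, assume \eqref{eq:reg} and $\dt\na\le1/2$, and set
\begin{equation}\label{eq:constants}
\Cobs:=\ee^{C\left(1+\frac1T+\na^{2/3}+T\na\right)},\qquad
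\phi:=\ee^{-C_1\min\{1/h,\;T/\dt\}} .
\end{equation}
Then for every $y_0$ there is a control $v$ for which the solution of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
\dt\sum_{n=1}^N\|v_n\|_\omega^2\le\Cobs\|y_0\|_{\cM}^2,\qquad
\|y_N\|_{\cM}^2\le\Cobs\,\phi\,\|y_0\|_{\cM}^2 .
\end{equation}
\end{theorem}

The following consequence is \cite[Theorem 1.1]{P}, with the constants $h_0$ and $C_0$ of that statement both equal to $1$.

\begin{corollary}\label{cor:perez}
Let $T>0$, $\mu\ge1$ and $m_\mu:=\min\{\mu/4,1\}$. Assume \eqref{eq:reg} and
\[
h\le\Big(1+\frac1T+\na^{2/3}\Big)^{-\max\{1,4/\mu\}},\qquad
\dt\le\min\big\{T^{-2}h^\mu,(4\na)^{-1}\big\}.
\]
Then the conclusion of Theorem \ref{thm:main} holds with $\phi$ replaced by $\ee^{-C_1/h^{m_\mu}}$.
\end{corollary}

\begin{proof}
The condition on $h$ gives $h\le1$ and $h^{m_\mu}\le T$. Hence $1/h\ge h^{-m_\mu}$ and, because $\mu\ge4m_\mu$, also $T/\dt\ge T^3h^{-\mu}\ge h^{3m_\mu-\mu}\ge h^{-m_\mu}$.
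\end{proof}

\begin{remark}
For fixed $T$ and $a$, Theorem \ref{thm:main} gives $\phi\le\ee^{-c/h}$ when $\dt\lesssim h$, whereas Corollary \ref{cor:perez} asks for $\dt\lesssim h^4$.
\end{remark}

The adjoint of \eqref{eq:scheme} is the backward scheme
\begin{equation}\label{eq:adjoint}
\frac{q_n-q_{n+1}}{\dt}+\cL q_n+a_nq_n=0\quad\text{in }\cM,\qquad1\le n\le N,\qquad q_{N+1}=q_T .
\end{equation}
The matrices $I+\dt(\cL+a_n)$ are symmetric and positive definite when $\dt\na\le1/2$. Thus both schemes are uniquely solvable, and $\langle y_n,q_{n+1}\rangle_\cM=\langle y_{n-1}+\dt\,\mathbf 1_\omega v_n,q_n\rangle_\cM$. Summation over $n$ gives
\begin{equation}\label{eq:duality}
\langle y_N,q_T\rangle_\cM-\langle y_0,q_1\rangle_\cM=\dt\sum_{n=1}^N\langle v_n,q_n\rangle_\omega .
\end{equation}

Three choices make the proof of observability for \eqref{eq:adjoint} short.
\begin{enumerate}
\item We use the weight $\ee^{\beta_n+s\varphi(x)}$ with $s$ \emph{constant in time}. The conjugated time difference then commutes with the conjugated space operator, and the mixed cross-products vanish.
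\item We reflect to a torus, which removes the boundary, and we sum over all $2d$ oriented directions. The spatial cross-product is then given by an exact four-term identity whose leading gradient term is a pointwise square.
\item We vary $s$ only afterwards, by applying the estimate on consecutive time windows and summing a telescoping series.
\end{enumerate}

Several ingredients are borrowed. The function $\varphi=\ee^{\lambda\psi}$, with the critical points of $\psi$ inside $\omega$, comes from \cite{H,FI}. Nonsingular weights built from a concave quadratic function of time are classical in unique continuation; see \cite{Y}. The exact $\cosh$/$\sinh$ splitting of the conjugated lattice Laplacian is used in \cite{FV,FRRS}, and reflection is a standard device. The telescoping step is Miller's form \cite{M} of the iteration in \cite{LR}; see \cite{PW} for potentials and \cite{BHLR11} for a fully discrete version of that iteration. The duality step is the penalized Hilbert uniqueness method \cite{B}, and the form of $\Cobs$ is that of \cite{FZ}. Our contribution is the combination above, in particular Proposition \ref{prop:identity} and the treatment of the time step in Section \ref{sec:proof}.

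Section \ref{sec:identities} contains the discrete identities, and Section \ref{sec:weight} the estimates on the weight. In Section \ref{sec:carleman} we state the Carleman estimate and deduce Theorem \ref{thm:main} from it. After some remarks in Section \ref{sec:remarks}, the Carleman estimate is proved in Sections \ref{sec:proof} and \ref{sec:cross}.

\section{Discrete identities on the torus}\label{sec:identities}

Let $\TT:=\prod_i(\mathbb R/2L_i\mathbb Z)$, which contains $\Omega$, and let $\TT_h$ be the image of $h\mathbb Z^d$ in $\TT$. We write $\int u:=h^d\sum_{x\in\TT_h}u(x)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the associated inner product and norm. Extend each $\gamma_i$ to $\TT$ as an even function of every variable. The extension lies between $1/c_0$ and $c_0$ and has Lipschitz constant at most $\sqrt{c_0}$. Formula \eqref{eq:L} now defines $\cL$ on $\TT_h$.

A function on $\cM$ has a unique extension to $\TT_h$ that is odd in every variable. This extension vanishes where some $x_i\in\{0,L_i\}$. Since $\cL$ commutes with the reflections $x_i\mapsto-x_i$, the odd extension of a solution of \eqref{eq:adjoint} solves the same scheme on $\TT_h$, provided that $a_n$ is extended evenly, and by zero where some $x_i\in\{0,L_i\}$. Moreover $\|q_n\|^2=2^d\|q_n\|^2_\cM$, and $\|q_n\|_\omega$ is unchanged. We may therefore work on $\TT_h$.

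Let $c_e$, $b_e$ $(e\in E)$ and $V$ be functions on $\TT_h$ such that
\begin{equation}\label{eq:symmetry}
\tau_ec_{-e}=c_e,\qquad \tau_eb_{-e}=-b_e .
\end{equation}
Define
\begin{equation}\label{eq:SA}
\Lambda w:=-\frac1h\sum_ec_e\nabla_ew,\quad S:=\Lambda-V,\quad
Aw:=\frac1h\sum_eb_e\tau_ew,\quad m:=\frac1h\sum_eb_e .
\end{equation}
We use two rules. The first is the product rule $\nabla_e(fw)=f\nabla_ew+\nabla_ef\,\tau_ew$. The second is \emph{edge reversal}, the substitution $(x,e)\mapsto(x+he,-e)$ in a sum over $\TT_h\times E$. It preserves $c_e$, changes the signs of $b_e$ and of every $\nabla_eu$, and exchanges $u$ with $\tau_eu$. It shows at once that $A$ is antisymmetric. Averaging a sum with its reversal gives
\begin{gather}
\langle\Lambda w,z\rangle=\frac12\sum_e\int c_e\nabla_ew\,\nabla_ez,\label{eq:green}\\
2\langle fz,Az\rangle=-\sum_e\int b_e\nabla_ef\;z\,\tau_ez .\label{eq:transport}
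\end{gather}
In particular $S$ is symmetric. For a given $w$, put
\begin{equation}\label{eq:R}
G:=\frac12\sum_ec_e|\nabla_ew|^2,\qquad
R(f):=\langle\Lambda w,fw\rangle-\int fG=\frac12\sum_e\int c_e\nabla_ef\,\nabla_ew\,\tau_ew ,
\end{equation}
where the last equality follows from \eqref{eq:green} and the product rule.

\begin{proposition}\label{prop:identity}
Under \eqref{eq:symmetry}, every $w$ satisfies $2\langle Sw,Aw\rangle=I_1+I_2+I_3+2R(m)$, where
\begin{gather*}
I_1:=\sum_{e,e'}\int c_e\nabla_eb_{e'}\,\nabla_ew\,\nabla_{e'}w,\qquad
I_2:=-\frac12\sum_{e,e'}\int b_{e'}\nabla_{e'}c_e\,\nabla_ew\;\tau_{e'}\nabla_ew,\\
I_3:=\sum_e\int b_e\nabla_eV\;w\,\tau_ew .
\end{gather*}
\end{proposition}

\begin{proof}
By \eqref{eq:transport}, $-2\langle Vw,Aw\rangle=I_3$. Since $A-m=\sum_{e'}b_{e'}\nabla_{e'}$, the product rule gives
\[
\nabla_e\big((A-m)w\big)=(A-m)\nabla_ew+\sum_{e'}\nabla_eb_{e'}\;\tau_e\nabla_{e'}w .
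\]
Hence, by \eqref{eq:green},
\[
2\langle\Lambda w,(A-m)w\rangle=\sum_e\langle c_e\nabla_ew,A\nabla_ew\rangle-2\int mG+\sum_{e,e'}\int c_e\nabla_eb_{e'}\,\nabla_ew\;\tau_e\nabla_{e'}w .
\]
The first sum is $I_2$, by \eqref{eq:transport} with $f=c_e$ and $z=\nabla_ew$. The last sum is $I_1$, by edge reversal in $(x,e)$ with $e'$ fixed. Adding $2\langle\Lambda w,mw\rangle$ finishes the proof.
\end{proof}

\section{Asymptotic behavior of the conjugated coefficients}\label{sec:weight}

Pick $x^0\in\omega$, write $\vartheta_i:=\pi(x_i-x_i^0)/L_i$, and for $\eta>0$ define on $\TT$ the smooth function
\[
\psi(x):=\sum_{i=1}^d\Big(\frac1\eta+\frac{\sin\vartheta_i}{1+\eta-\cos\vartheta_i}\Big)\ge0 .
\]
The derivative $\partial_i\psi$ vanishes only where $\cos\vartheta_i=1/(1+\eta)$. We fix $\eta$ so small that all critical points of $\psi$ lie in $\omega$. Let $\partial_e$ be the derivative in the direction $e$, and set
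\[
\alpha_e:=\gamma_i\,\partial_e\psi\quad(e=\pm e_i),\qquad
g:=\sum_{i=1}^d\gamma_i(\partial_i\psi)^2=\frac12\sum_e\alpha_e\,\partial_e\psi .
\]
As $\TT\setminus\omega$ is compact, there is a structural $g_0>0$ with
\begin{equation}\label{eq:g}
g\ge g_0\quad\text{on }\TT\setminus\omega .
\end{equation}
For $\lambda,s\ge1$, let
\[
\varphi:=\ee^{\lambda\psi},\qquad p:=s\lambda\varphi\ge s,\qquad\theta_e:=s(\tau_e\varphi-\varphi).
\]
The conjugated operator is
\[
Pw:=\ee^{s\varphi}\cL(\ee^{-s\varphi}w)=\frac1{h^2}\sum_e\gamma_e\big(w-\ee^{-\theta_e}\tau_ew\big).
\]
Writing $\ee^{-\theta_e}=\cosh\theta_e-\sinh\theta_e$, we obtain the exact splitting $P=S+A$, where $S$ and $A$ are given by \eqref{eq:SA} with
\[
c_e:=\gamma_e\cosh\theta_e,\qquad b_e:=\gamma_e\frac{\sinh\theta_e}{h},\qquad V:=\sum_e\gamma_e\frac{\cosh\theta_e-1}{h^2}.
\]
These coefficients satisfy \eqref{eq:symmetry}, because $\tau_e\gamma_{-e}=\gamma_e$ and $\tau_e\theta_{-e}=-\theta_e$.

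We write $\cO(X)$ for a quantity bounded in absolute value by a structural constant times $X$. This constant does \emph{not} depend on $\lambda$. In $\cO_\lambda(X)$ the constant may also depend on $\lambda$. The parameter $s$ will be restricted to a range
\begin{equation}\label{eq:range}
1/\varepsilon\le s\le\varepsilon/h .
\end{equation}

\begin{lemma}\label{lem:coefficients}
For each $\lambda\ge1$ there is $\varepsilon\in(0,1)$, depending only on $\lambda,d,\Omega,\omega,c_0$, such that \eqref{eq:range} implies
\begin{gather}
1/c_0\le c_e=\cO(1),\qquad\nabla_{e'}c_e=\cO(1),\qquad b_e=\cO(p),\qquad\tau_ep=\cO(p),\label{eq:rough1}\\
V=\cO(p^2),\qquad\nabla_eV=\cO(\lambda p^2),\label{eq:rough2}
\end{gather}
and
\begin{equation}\label{eq:leading}
\begin{gathered}
c_e\nabla_eb_{e'}=\lambda p\,\alpha_e\alpha_{e'}+\cO(p),\qquad m=\lambda pg+\cO(p),\\
\sum_eb_e\nabla_eV=4\lambda p^3g^2+\cO(p^3).
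\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda$ and let $\varepsilon\to0$, so that $h\le sh\to0$ uniformly in the range \eqref{eq:range}. Viewed as a function on $\TT$, $\theta_e/(sh)=\nabla_e\varphi$ tends to $\partial_e\varphi$ in $C^1(\TT)$. Since $\cosh z$, $z^{-1}\sinh z$ and $z^{-2}(\cosh z-1)$ are smooth, the three functions
\[
F=\cosh\theta_e,\qquad F=\frac{\sinh\theta_e}{sh},\qquad F=\frac{\cosh\theta_e-1}{(sh)^2}
\]
tend in $C^1(\TT)$ to $F_0=1$, $F_0=\partial_e\varphi$ and $F_0=\frac12(\partial_e\varphi)^2$, respectively. In each case, for $e=\pm e_i$, the Lipschitz bound on $\gamma_i$ and the product rule give
\[
\gamma_eF=\gamma_iF_0+o(1),\qquad
\nabla_{e'}(\gamma_eF)=\gamma_i\,\partial_{e'}F_0+\cO(|F_0|)+o(1),
\]
uniformly in $x$ and in $\gamma$ subject to \eqref{eq:reg}. Choose $\varepsilon$ so that $h$ and all these $o(1)$ terms are at most $1/\lambda$ in absolute value. Now insert $\partial_e\varphi=\lambda\varphi\,\partial_e\psi$ and $\partial_{e'}\partial_e\varphi=\lambda^2\varphi\,\partial_e\psi\,\partial_{e'}\psi+\cO(\lambda\varphi)$. The three cases become
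\begin{align*}
c_e&=\gamma_i+\cO(1/\lambda),&\nabla_{e'}c_e&=\cO(1),\\
b_e&=p\,\alpha_e+\cO(p/\lambda),&\nabla_{e'}b_e&=\lambda p\,\alpha_e\,\partial_{e'}\psi+\cO(p),\\
V&=\cO(p^2),&\nabla_{e'}V&=2\lambda p^2g\,\partial_{e'}\psi+\cO(p^2).
\end{align*}
We also have $c_e\ge\gamma_e$, $\tau_ep=p\,\ee^{\lambda h\nabla_e\psi}$ and, by \eqref{eq:symmetry}, $m=-\frac12\sum_e\nabla_{-e}b_e$. The assertions follow by multiplying these expansions and using $\sum_e\alpha_e\partial_e\psi=2g$.
\end{proof}

\section{Carleman estimate and observability}\label{sec:carleman}

\begin{theorem}\label{thm:carleman}
There are structural constants $\lambda\ge1$, $\varepsilon\in(0,1)$ and $C_*>0$ with the following property. Assume \eqref{eq:reg} and \eqref{eq:range}. Let $\dt>0$ and $\ell\ge2$, and let $\rho_1,\dots,\rho_\ell>0$ satisfy
\begin{equation}\label{eq:rho}
\rho_n\le1+s^2\dt\quad(1\le n\le\ell),\qquad \rho_n^2-\rho_{n+1}^2\le s^3(\dt)^2\quad(1\le n<\ell).
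\end{equation}
Then all functions $w_0,\dots,w_\ell$ on $\TT_h$ with $w_0=w_\ell=0$ satisfy
\begin{equation}\label{eq:carleman}
\frac{s^3}2\sum_{n=1}^\ell\|w_n\|^2\le\sum_{n=1}^\ell\Big\|\frac{w_n-\rho_nw_{n-1}}{\dt}+Pw_n\Big\|^2+C_*s^3\sum_{n=1}^\ell\|w_n\|_\omega^2 .
\end{equation}
\end{theorem}

When $\rho_n=\ee^{\beta_n-\beta_{n-1}}$, the operator in \eqref{eq:carleman} is the implicit Euler operator conjugated by $\ee^{\beta_n+s\varphi}$. We postpone the proof to Section \ref{sec:proof} and first draw the consequences.

\begin{theorem}\label{thm:observability}
There are structural constants $C,C_1>0$ such that, if \eqref{eq:reg} holds and $\dt\na\le1/2$, every solution of \eqref{eq:adjoint} satisfies
\begin{equation}\label{eq:observability}
\|q_1\|_\cM^2\le\Cobs\Big(\dt\sum_{n=1}^N\|q_n\|_\omega^2+\phi\,\|q_T\|_\cM^2\Big),
\end{equation}
with $\Cobs$ and $\phi$ as in \eqref{eq:constants}.
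\end{theorem}

\begin{proof}
Let $u_n$, $0\le n\le N$, be the odd extension of $q_{N+1-n}$. After relabelling the potential,
\begin{equation}\label{eq:u}
\frac{u_n-u_{n-1}}{\dt}+\cL u_n+a_nu_n=0\quad\text{on }\TT_h,\qquad 1\le n\le N.
\end{equation}
Testing with $u_n$ gives $(1-\dt\na)\|u_n\|\le\|u_{n-1}\|$. Since $(1-x)^{-1}\le\ee^{2x}$ on $[0,\frac12]$,
\begin{equation}\label{eq:energy}
\|u_n\|^2\le\ee^{4\na\dt}\|u_{n-1}\|^2 .
\end{equation}
In particular $\mathcal E_n:=\ee^{-8\na n\dt}\|u_n\|^2$ is nonincreasing.

Take $\lambda,\varepsilon,C_*$ from Theorem \ref{thm:carleman}. Fix a structural $B>0$ such that $(8s+4C_*)\ee^{2s\max\varphi}\le\ee^{Bs}$ for all $s\ge1$, and let $K:=6(B+3)$.

\smallskip
\emph{Step 1: one time window.} Suppose that $s$ satisfies \eqref{eq:range}, that $s^3\ge8\na^2$, and that $\ell$ is an integer with
\begin{equation}\label{eq:ell}
\ell\ge2K\max\Big\{s,\frac1{s\dt}\Big\}.
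\end{equation}
We claim that, whenever $0\le k\le N-\ell$,
\begin{equation}\label{eq:window}
\mathcal E_{k+\ell}\le\ee^{-s}\mathcal E_k+\ee^{Ks}\dt\sum_{n=k+1}^{k+\ell}\|u_n\|_\omega^2 .
\end{equation}
It suffices to treat $k=0$; the general case follows by shifting the index and multiplying by $\ee^{-8\na k\dt}\le1$. Set
\[
\beta_n:=Ks\,\frac{n(\ell-n)}{\ell^2},\qquad\rho_n:=\ee^{\beta_n-\beta_{n-1}},\qquad w_n:=(\ee^{\beta_n}-1)\,\ee^{s\varphi}u_n .
\]
By \eqref{eq:ell}, $|\beta_n-\beta_{n-1}|\le Ks/\ell\le\frac12\min\{1,s^2\dt\}$. Therefore $|\rho_n-1|\le s^2\dt$ and $\rho_n^2\le3$. The second difference of $\beta_n$ is $-2Ks/\ell^2$, so
\[
\rho_n^2-\rho_{n+1}^2=\rho_n^2\big(1-\ee^{-4Ks/\ell^2}\big)\le\frac{12Ks}{\ell^2}\le\frac3Ks^3(\dt)^2 .
\]
Thus \eqref{eq:rho} holds. Moreover $w_0=w_\ell=0$, and \eqref{eq:u} gives
\[
\frac{w_n-\rho_nw_{n-1}}{\dt}+Pw_n=-a_nw_n+\frac{\rho_n-1}{\dt}\,\ee^{s\varphi}u_{n-1}.
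\]
The squared norm of the right-hand side is at most $\frac14s^3\|w_n\|^2+2s^4\|\ee^{s\varphi}u_{n-1}\|^2$. With all sums over $1\le n\le\ell$, \eqref{eq:carleman} yields
\[
\sum\|w_n\|^2\le8s\sum\|\ee^{s\varphi}u_{n-1}\|^2+4C_*\sum\|w_n\|_\omega^2 .
\]
Since $\varphi\ge0$ and $0\le\beta_n\le Ks/4$, it follows that
\begin{equation}\label{eq:unweighted}
\sum(\ee^{\beta_n}-1)^2\|u_n\|^2\le\ee^{Bs}\Big(\sum\|u_{n-1}\|^2+\ee^{Ks}\sum\|u_n\|_\omega^2\Big).
\end{equation}
At least $\ell/4$ integers $n$ lie in $[\ell/4,3\ell/4]$. For them $\beta_n\ge3Ks/16\ge(B+3)s$, so that $(\ee^{\beta_n}-1)^2\ge\ee^{\beta_n}\ge4\ee^{(B+1)s}$. With $Q:=\ee^{4\na\ell\dt}$, \eqref{eq:energy} gives $Q^{-1}\|u_\ell\|^2\le\|u_n\|^2\le Q\|u_0\|^2$ for $0\le n\le\ell$. Hence \eqref{eq:unweighted} implies
\[
\ell\,\ee^{s}Q^{-1}\|u_\ell\|^2\le\ell\,Q\|u_0\|^2+\ee^{Ks}\sum\|u_n\|_\omega^2 .
\]
Dividing by $\ell\ee^sQ$ and using $1/\ell\le s\dt\le\ee^s\dt$ proves \eqref{eq:window}.

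\smallskip
\emph{Step 2: telescoping.} Let $\kappa:=\min\{\varepsilon,1/(6K(K+1))\}$ and
\[
\sigma:=\kappa\min\Big\{\frac1h,N\Big\},\qquad s_0:=\frac1\kappa\Big(1+\frac1T+\na^{2/3}\Big),\qquad s_j:=\Big(1+\frac1K\Big)^js_0 .
\]
Let $J\ge0$ be the first index with $s_J\ge\sigma$. For $j<J$, the number $s_j$ satisfies \eqref{eq:range} and $s_j^3\ge8\na^2$. Let $\ell_j$ be the least integer satisfying \eqref{eq:ell} with $s=s_j$. Summing two geometric series, we find
\[
\sum_{j<J}\ell_j\le3K\sum_{j<J}\Big(s_j+\frac1{s_j\dt}\Big)\le3K(K+1)\Big(\sigma+\frac1{s_0\dt}\Big)\le6K(K+1)\kappa N\le N .
\]
So the indices $n_0:=N$ and $n_{j+1}:=n_j-\ell_j$, $j<J$, are nonnegative. Apply \eqref{eq:window} between $n_{j+1}$ and $n_j$ with $s=s_j$, and multiply by $\ee^{-Ks_j}$. As $(K+1)s_j=Ks_{j+1}$, we get
\[
\ee^{-Ks_j}\mathcal E_{n_j}-\ee^{-Ks_{j+1}}\mathcal E_{n_{j+1}}\le\dt\sum_{n_{j+1}<n\le n_j}\|u_n\|_\omega^2 .
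\]
Sum over $j<J$ (an empty sum if $J=0$) and use $s_J\ge\sigma$ and $\mathcal E_{n_J}\le\mathcal E_0$. The result is
\[
\|u_N\|^2\le\ee^{Ks_0+8T\na}\Big(\dt\sum_{n=1}^N\|u_n\|_\omega^2+\ee^{-K\sigma}\|u_0\|^2\Big).
\]
After division by $2^d$, this gives \eqref{eq:observability} with $C:=K/\kappa\ge8$ and $C_1:=K\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $q_T$, solve \eqref{eq:adjoint} and use $v_n:=q_n|_\omega$ in \eqref{eq:scheme}. Then $y_N=\bar y+\mathcal Gq_T$, where $\bar y$ is the uncontrolled final state and $\mathcal G$ is linear. By \eqref{eq:duality} with zero initial datum, $\langle\mathcal Gq_T,q_T\rangle_\cM\ge0$. Hence $\mathcal G+\phi I$ is invertible, and we can choose $q_T$ so that $y_N=-\phi q_T$. For this choice, \eqref{eq:duality} and \eqref{eq:observability} give
\[
Z:=\dt\sum_{n=1}^N\|v_n\|_\omega^2+\phi\|q_T\|_\cM^2=-\langle y_0,q_1\rangle_\cM\le\|y_0\|_\cM\sqrt{\Cobs Z}.
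\]
Thus $Z\le\Cobs\|y_0\|_\cM^2$. Since $\|y_N\|_\cM^2\le\phi Z$, both bounds in \eqref{eq:main} follow.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

The two terms in the exponent of $\phi$ have separate origins. The restriction $s\lesssim1/h$ keeps the quantities $\theta_e$ small. The restriction $s\lesssim T/\dt$ appears because a window with parameter $s$ uses at least $2Ks$ time steps.

The structure of the problem is used in two places. Reflection relies on the box, the uniform mesh and the diagonal diffusion matrix. The commutation in Section \ref{sec:proof} relies on $\gamma$ being independent of time. All of these are also hypotheses in \cite{P}. That paper contains, in addition, weight expansions of arbitrary order and a Carleman estimate with derivative terms, which have other uses. They are not needed for the controllability theorem, and we do not reprove them.

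\section{Proof of the Carleman estimate}\label{sec:proof}

We reduce Theorem \ref{thm:carleman} to the following inequality in the space variable alone, which is proved in Section \ref{sec:cross}.

\begin{proposition}\label{prop:space}
There are structural constants $\lambda\ge1$, $\varepsilon\in(0,1)$ and $C_*>0$ such that, under \eqref{eq:reg} and \eqref{eq:range}, every real $\nu\ge-s^2$ and every function $w$ on $\TT_h$ satisfy
\begin{equation}\label{eq:space}
s^3\|w\|^2\le\|(S+\nu)w\|^2+2\langle Sw,Aw\rangle+C_*s^3\|w\|_\omega^2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:carleman}]
Regard $w=(w_0,\dots,w_\ell)$ as an element of $\mathbb R^{\ell+1}\otimes\mathbb R^{\TT_h}$. In this proof, norms and inner products include the sum over $n$. Define the weighted shift $U$ by $(Uw)_0:=0$ and $(Uw)_n:=\rho_nw_{n-1}$. Write
\[
H:=\frac{I-U}{\dt}=H_1+H_2,
\]
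with $H_1$ symmetric and $H_2$ antisymmetric. As $w_0=0$, the first term on the right of \eqref{eq:carleman} is $\|(H+P)w\|^2$.

The operators $H_1,H_2$ act only on $n$, while $S,A$ act only on $x$, so the former commute with the latter. Therefore $H_1A$ and $SH_2$ are antisymmetric, and $\langle H_1w,Aw\rangle=\langle Sw,H_2w\rangle=0$. Expanding the square and discarding $\|(A+H_2)w\|^2$, we obtain
\begin{equation}\label{eq:square}
\|(H+P)w\|^2\ge\|(S+H_1)w\|^2+2\langle Sw,Aw\rangle+2\langle H_1w,H_2w\rangle .
\end{equation}
By $w_0=w_\ell=0$ and \eqref{eq:rho},
\[
2\langle H_1w,H_2w\rangle=\frac{\|Uw\|^2-\|U^*w\|^2}{2(\dt)^2}
=\sum_{n=1}^{\ell-1}\frac{\rho_{n+1}^2-\rho_n^2}{2(\dt)^2}\int w_n^2\ge-\frac{s^3}2\|w\|^2 .
\]
Next, $\|U\|=\max_n\rho_n\le1+s^2\dt$, so every eigenvalue $\nu$ of $H_1$ is at least $-s^2$. Expand $w$ in an orthonormal eigenbasis of $H_1$ in $\mathbb R^{\ell+1}$, apply \eqref{eq:space} to each component, and sum. This gives
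\[
\|(S+H_1)w\|^2+2\langle Sw,Aw\rangle\ge s^3\|w\|^2-C_*s^3\|w\|_\omega^2 .
\]
Inserting the last two bounds in \eqref{eq:square} proves \eqref{eq:carleman}.
\end{proof}

\section{Estimate for the cross-product}\label{sec:cross}

\begin{proof}[Proof of Proposition \ref{prop:space}]
Let $\lambda\ge1$ be arbitrary for the moment, and take $\varepsilon$ from Lemma \ref{lem:coefficients}. We shall decrease $\varepsilon$ finitely many times, depending on $\lambda$; this does not affect the constants in $\cO(\cdot)$. With $G$ and $R$ as in \eqref{eq:R}, set
\[
r:=(S+\nu)w,\qquad X:=\int\big(p^3w^2+p^{-1}r^2\big),\qquad Y:=\int p\,\big(G+|\nu|w^2\big).
\]
Since $p\ge s$ and $c_e\ge1/c_0$,
\begin{equation}\label{eq:basic}
\int p\,|rw|\le X,\qquad\int p\,|\nabla_ew|^2=\cO(Y),\qquad s^2\|w\|\,\|\nabla_ew\|=\cO(X+Y).
\end{equation}

\smallskip
\emph{Estimate of $Y$ and $R(m)$.} Substituting $\Lambda w=r+(V-\nu)w$ in the definition of $R$ gives
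\begin{equation}\label{eq:Rbounded}
R(f)=\int f\,\big(rw+Vw^2\big)-\int f\,\big(G+\nu w^2\big).
\end{equation}
Hence $R(f)=\cO(X+Y)$ whenever $f=\cO(p)$. On the other hand, the functions $f=p$ and $f=\lambda pg$ have Lipschitz constants $\cO_\lambda(s)$. For them, the last expression in \eqref{eq:R} and \eqref{eq:basic} give $R(f)=\cO_\lambda(s^{-1})(X+Y)$. As $s^{-1}\le\varepsilon$, we may assume that
\begin{equation}\label{eq:Rlipschitz}
|R(p)|+|R(\lambda pg)|\le\tfrac12(X+Y).
\end{equation}
Take $f=p$ in \eqref{eq:Rbounded} and use $|\nu|\le\nu+2p^2$, which holds because $\nu\ge-s^2$. We get $Y\le\cO(X)+\frac12(X+Y)$, that is,
\[
Y=\cO(X).
\]
Since $m-\lambda pg=\cO(p)$ by \eqref{eq:leading}, it follows from \eqref{eq:Rbounded} and \eqref{eq:Rlipschitz} that
\[
R(m)=R(\lambda pg)+R(m-\lambda pg)=\cO(X).
\]

\smallskip
\emph{Estimate of $I_1$ and $I_2$.} By \eqref{eq:leading},
\[
I_1=\lambda\int p\,\Big(\sum_e\alpha_e\nabla_ew\Big)^2+\cO(Y),
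\]
and the first term is nonnegative. By \eqref{eq:rough1}, both $b_{e'}\nabla_{e'}c_e$ and $\tau_{-e'}p$ are $\cO(p)$. The Cauchy--Schwarz inequality then gives $I_2=\cO(Y)$.

\smallskip
\emph{Estimate of $I_3$.} Write $\tau_ew=w+h\nabla_ew$. By \eqref{eq:rough1} and \eqref{eq:rough2}, $b_e\nabla_eV=\cO_\lambda(s^3)$. So \eqref{eq:leading} and \eqref{eq:basic} yield
\[
I_3=4\lambda\int p^3g^2w^2+\cO(X)+\cO_\lambda(sh)(X+Y).
\]
As $sh\le\varepsilon$, we may assume that the last term is at most $X$ in absolute value.

\smallskip
\emph{Conclusion.} By Proposition \ref{prop:identity}, there is a structural constant $C_2>0$, independent of $\lambda$, such that
\[
2\langle Sw,Aw\rangle\ge\int(4\lambda g^2-C_2)\,p^3w^2-C_2\int p^{-1}r^2 .
\]
Now fix $\lambda\ge1$ with $4\lambda g_0^2\ge C_2+1$. Then fix $\varepsilon$ as above, with also $\varepsilon\le1/C_2$, so that $C_2/p\le1$. By \eqref{eq:g}, $4\lambda g^2-C_2\ge1-(C_2+1)\mathbf 1_\omega$. Therefore
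\[
\|r\|^2+2\langle Sw,Aw\rangle\ge\int p^3w^2-(C_2+1)\int\mathbf 1_\omega\,p^3w^2 .
\]
Since $s\le p\le s\lambda\max\varphi$, this proves \eqref{eq:space} with $C_*:=(C_2+1)(\lambda\max\varphi)^3$.
\end{proof}

\end{document}
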